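\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BD}{\mathcal{BD}}
\newcommand{\diag}{\operatorname{diag}}

\title{Bessel matrices on their maximal interval of total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collocation matrices of Bessel polynomials are known to be strictly totally positive at positive nodes. We find the exact range of this property. For $n\ge3$, the generalized Bessel polynomials of degree less than $n$ with parameter $a$ form a strictly totally positive system on an interval if and only if $a>0$ and the interval lies in $[-2/\ell,\infty)$, where $\ell$ is the largest zero of the Laguerre polynomial $L_{n-1}^{(a-1)}$. On this whole half-line, the eigenvalues, singular values and inverses of the collocation matrices can be computed with high relative accuracy, once $n$ constants independent of the nodes have been stored. For the generalized reverse Bessel polynomials, we show that strict total positivity on $(0,\infty)$ holds exactly when $a\in\{2,\dots,n-1\}\cup(n-1,\infty)$. For these parameters we also obtain the maximal interval and accurate algorithms of the same kind.
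\end{abstract}

\section{Introduction}

The generalized Bessel polynomials of Krall and Frink \cite{KF} and their reverses are
\begin{equation}\label{pol}
B_i(x)=\sum_{j=0}^i\binom ij(i+a-1)_j\Big(\frac x2\Big)^j,\qquad B_i^r(x)=x^iB_i(1/x),
\end{equation}
where $a$ is real and $(b)_j=b(b+1)\cdots(b+j-1)$. The value $a=2$ gives the ordinary Bessel polynomials, which arise in the study of spherical waves and in the design of filters. The standard reference is \cite{G}.

We call a matrix \emph{totally positive} (TP) when it has no negative minor, and \emph{strictly totally positive} (STP) when every minor is positive. A system of functions is TP or STP on an interval when all its collocation matrices at increasing nodes of that interval are. Intervals are always nondegenerate. Delgado, Orera and Pe\~na \cite{DOP} proved that, for $a=2$, both systems in \eqref{pol} are STP on $(0,\infty)$. They also showed that the eigenvalues, singular values and inverses of the collocation matrices, and the solutions of linear systems with alternating right-hand side, can then be computed with high relative accuracy (HRA). Mainar, Pe\~na and Rubio \cite{MPR} gave accurate algorithms for the Wronskian matrices of Bessel polynomials, and Zhu \cite{Z} studied the total positivity of triangles generalizing the coefficients of the reverse polynomials.

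For general bases, total positivity on a half-line has been related to Wronskians and Schur polynomials in \cite{CP,DM,DMR1,DMR2,Karp}. In particular, D\'iaz, Mainar and Rubio \cite{DMR1} analyzed the total positivity of polynomial bases on unbounded intervals. For a basis of dimension $n$, such criteria leave one with the task of locating the real zeros of about $n^2/2$ polynomials. To our knowledge, this has not been done for the Bessel basis of arbitrary dimension.

Here we solve that problem for all $n\ge3$ and all real $a$. The system $(B_0,\dots,B_{n-1})$ is STP on an interval if and only if $a>0$ and the interval is contained in $[\xi,\infty)$, where
\begin{equation}\label{xi}
\xi=-2/\ell,\qquad \ell=\text{the largest zero of the Laguerre polynomial }L^{(a-1)}_{n-1}.
\end{equation}
We also extend the HRA computations of \cite{DOP} to all nodes in $[\xi,\infty)$, still with $O(n^3)$ operations for the bidiagonal decomposition. At negative nodes the sums \eqref{pol} alternate, and the Vandermonde factor used in \cite{DOP} is not TP. We replace that argument by writing the relevant Wronskians as principal minors of powers of tridiagonal matrices, which can be evaluated without subtractions. If some node is negative, the algorithm reads $n$ precomputed constants that do not depend on the nodes. For $a=2$ they are unnecessary when the nodes are at least $-1/(2n)$, a bound asymptotic to $\xi$.

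Section 2 collects the tools. Section 3 proves the results just described. Section 4 determines the parameters for which the reverse system is STP on $(0,\infty)$, and treats its maximal interval for each of them. Section 5 contains pseudocode and exact examples.

\section{Auxiliary results}

Throughout, $n\ge3$ and $N=n-1$. Rows and columns of matrices of order $n$ are numbered $0,\dots,N$. We write $[S]_k$ for the leading principal $k\times k$ submatrix of $S$, and
\[
D_{m,k}(T)=\det\,(T_{m+i,j})_{0\le i,j<k}\quad(m+k\le n),\qquad D_{m,0}(T)=1 .
\]

We use the standard model of floating point arithmetic with unit roundoff $u$, without underflow or overflow. The nodes and $a$ are floating point numbers. Integers of size $O(n)$ are exact, so the sum of $a$ and such an integer involves one rounding. The \emph{error} of an approximation $\tilde y$ to $y>0$ means $|\log(\tilde y/y)|$; zero quantities will be obtained exactly. Errors add in products and quotients, the error of a sum of nonnegative terms is at most the largest error of the terms, and each operation contributes $O(u)$. All constants in $O(\cdot)$ are absolute.

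A nonsingular TP matrix $T$ factors as $F_N\cdots F_1DG_1\cdots G_N$, with $D$ positive diagonal and $F_p$, $G_p^T$ nonnegative unit lower bidiagonal \cite{GP2}. The $(i,i-1)$ entry of $F_p$ is the multiplier $\mu_{i,i-p}$ of the Neville elimination of $T$ for $i\ge p$, and is zero for $i<p$. The $G_p^T$ come from $T^T$ in the same way. Following \cite{K2}, the array $\BD(T)$ holds $D$ on its diagonal, the multipliers of $T$ below it and those of $T^T$ above it, so that $\BD(T^T)=\BD(T)^T$.

We use two results of Koev \cite{K1,K2} on nonsingular TP matrices. First, from $\BD(T_1)$ and $\BD(T_2)$ to HRA one obtains $\BD(T_1T_2)$ to HRA in $O(n^3)$ operations. Second, from $\BD(T)$ to HRA one obtains to HRA the eigenvalues, singular values and inverse of $T$, and the solution of $Ty=b$ when $b$ alternates in sign.

The next statement is the triangular case of the formulas for Neville elimination in \cite[Lemma 2.6]{GP1} and \cite{GP2}.

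\begin{lemma}\label{NE}
Let $T$ be lower triangular of order $n$ with positive diagonal, and suppose that $D_{m,k}=D_{m,k}(T)>0$ whenever $k\le N-1$. Then Neville elimination of $T$ needs no row exchanges, its multipliers are
\begin{equation}\label{mult}
\mu_{ij}=\frac{D_{i-j,j+1}\,D_{i-j-1,j}}{D_{i-j,j}\,D_{i-j-1,j+1}},\qquad 0\le j<i\le N,
\end{equation}
and $T=F_N\cdots F_1\diag(T_{00},\dots,T_{NN})$. All multipliers other than $\mu_{N,N-1}$ are positive. If also $D_{1,N}\ge0$, then $T$ is TP.
\end{lemma}

Let $f_0,\dots,f_N$ be polynomials with $\deg f_i=i$ and positive leading coefficients. Their \emph{Taylor matrix} is the lower triangular matrix $T(x)=(f_i^{(j)}(x)/j!)$. The minor $D_{m,k}(T(x))$ is a positive constant times the Wronskian $W(f_m,\dots,f_{m+k-1})(x)$. The following lemma is a version of the known link between collocation and Wronskian matrices (cf.\ \cite{CP,DM,DMR2}). Part (iii) is the argument of \cite{DOP} with a shifted origin.

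\begin{lemma}\label{taylor}
\begin{itemize}
\item[(i)] If $(f_0,\dots,f_N)$ is TP on an interval, then $D_{m,k}(T(x))\ge0$ on its closure.
\item[(ii)] If $T(c)$ is TP and $f_i(c)>0$ for all $i$, then $M=(f_j(t_i))$ is STP whenever $c\le t_0<\dots<t_N$.
\item[(iii)] If moreover $c$ is a floating point number and $\BD(T(c))$ is known to HRA, then $\BD(M)$ can be computed to HRA in $O(n^3)$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The minor $D_{m,k}(T(x))$ is the limit of $\det(f_{m+j}(t_i))_{i,j<k}\big/\prod_{i<j<k}(t_j-t_i)$ as the nodes tend to $x$.

(ii) We have $M=VT(c)^T$, where $V=((t_i-c)^j)$ is TP. Consider the minor of $M$ with rows $i_1<\dots<i_k$ and columns $j_1<\dots<j_k$. It suffices to find one positive term in its Cauchy--Binet expansion. Recall that Vandermonde matrices with increasing positive nodes are STP. If $t_{i_1}>c$, the intermediate indices $j_1,\dots,j_k$ give a positive term. If $t_{i_1}=c$, take the indices $0,j_2,\dots,j_k$. The submatrix of $V$ then has first row $(1,0,\dots,0)$ and positive determinant. The submatrix of $T(c)$ is triangular, and its diagonal consists of $f_{j_1}(c)$ and the leading coefficients of $f_{j_2},\dots,f_{j_k}$.

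(iii) The entries of $\BD(V)$ are the numbers $t_i-c$ and products and quotients of differences $t_i-t_j$ \cite[Section 3]{K1}; these formulas remain valid for $t_0=c$. Only initial data are subtracted, and Koev's product algorithm finishes the computation.
\end{proof}

Our main tool is the next lemma. Its hypothesis involves only about $k+m/2$ leading minors, which is what will make the intervals sharp. The recurrence in the proof is Rutishauser's differential qd transform (see \cite{FP}).

\begin{lemma}\label{power}
Let $S$ be a semi-infinite real symmetric tridiagonal matrix with nonzero off-diagonal entries $\sigma_1,\sigma_2,\dots$. Let $m,k\ge1$, $m+k\le n$, and suppose that
\[
\det[S]_j>0\qquad\text{for }1\le j\le k+\lfloor (m-1)/2\rfloor .
\]
Then $\det[S^r]_l>0$ for $1\le r\le m$ and $1\le l\le k$. If $\det[S]_j$ and $\sigma_j^2$ are known for these $j$ with errors $O(n^2u)$, then all these determinants can be computed in $O(n^2)$ operations, without subtractions and with errors $O(n^4u)$.
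\end{lemma}

\begin{proof}
In this proof indices start at $1$. Put $K=k+\lfloor m/2\rfloor$ and
\begin{equation}\label{qe}
q_j=\frac{\det[S]_j}{\det[S]_{j-1}}\quad(j\le K),\qquad e_j=\frac{\sigma_j^2}{q_j}\quad(j<K),
\end{equation}
except that $q_K=1$ when $m$ is even. These numbers are positive. Let $L$ be unit lower bidiagonal with subdiagonal $(e_j)$, and let $U$ be upper bidiagonal with diagonal $(q_j)$ and unit superdiagonal, both of order $K$. By the three-term recurrence for $\det[S]_j$, the matrix $LU$ is diagonally similar to $[S]_K$, apart from its last diagonal entry when $m$ is even.

An entry of $[S^r]_l$ is a sum over walks of length $r\le m$, with steps $0,\pm1$, whose ends are at most $k$. Such a walk never exceeds $K$, and for even $m$ it cannot take a zero step at $K$. Hence
\[
\det[S^r]_l=\Phi_{r,l}(q,e):=\det[(LU)^r]_l .
\]
Now set $d_1=q_1$ and
\begin{equation}\label{dqd}
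\hat q_j=d_j+e_j,\quad \hat e_j=\frac{e_jq_{j+1}}{\hat q_j},\quad d_{j+1}=\frac{d_jq_{j+1}}{\hat q_j}\quad(j<K),\qquad \hat q_K=d_K .
\end{equation}
These numbers are positive. With $\hat e_0=e_K=0$, they satisfy $\hat q_j\hat e_j=e_jq_{j+1}$ and $\hat q_j+\hat e_{j-1}=q_j+e_j$, that is, $\hat L\hat U=UL$. Thus $(LU)^r=L(\hat L\hat U)^{r-1}U$, and
\begin{equation}\label{Phi}
\Phi_{r,l}(q,e)=q_1\cdots q_l\;\Phi_{r-1,l}(\hat q,\hat e),\qquad \Phi_{0,l}=1 .
\end{equation}
This proves positivity, and $m$ sweeps \eqref{dqd} give all the determinants in $O(n^2)$ operations.

It remains to bound the errors. The derivative of $\log(d/(d+e))$ with respect to $\log d$ lies in $(0,1)$. So, within one sweep with given input, the error of $d_{j+1}$ exceeds that of $d_j$ by at most $O(u)$, and all outputs have errors $O(nu)$. By the Cauchy--Binet formula, $\Phi_{r,l}$ is a polynomial with nonnegative coefficients and degree at most $2rl\le n^2$. It therefore amplifies errors in its arguments by at most $n^2$. If $(q^{(p)},e^{(p)})$, $p=1,2,\dots$, are the successive computed arrays, then \eqref{Phi} gives
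\[
\log\Phi_{r-p+1,l}(q^{(p)},e^{(p)})=\log\big(q_1^{(p)}\cdots q_l^{(p)}\big)+\log\Phi_{r-p,l}(q^{(p+1)},e^{(p+1)})+O(n^3u).
\]
Summing over $p\le r$ gives a total of $O(n^4u)$. The errors $O(n^2u)$ in \eqref{qe} contribute another $O(n^4u)$, and the final multiplications contribute $O(n^2u)$.
\end{proof}

Finally, we recall some facts on Laguerre polynomials \cite[Section 5.1]{Sz}. For $\alpha>-1$ let $d\omega_\alpha=\lambda^\alpha e^{-\lambda}d\lambda/\Gamma(\alpha+1)$ on $(0,\infty)$; its moments are $(\alpha+1)_j$. Let $J_\alpha$ be the tridiagonal matrix of multiplication by $\lambda$ in the basis of orthonormal polynomials of $\omega_\alpha$. Its off-diagonal entries are $\sqrt{j(j+\alpha)}$, $j\ge1$, and
\begin{equation}\label{lag}
\det[zI+J_\alpha]_j=j!\,L_j^{(\alpha)}(-z)=j!\,[s^j]\,(1+s)^{j+\alpha}e^{zs},
\end{equation}
where $[s^j]$ extracts a coefficient. If $f$ is a polynomial and $\pi_i,\rho_i$ are monic of degree $i$, then
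\begin{equation}\label{gram}
\det\Big(\int f\pi_i\rho_j\,d\omega_\alpha\Big)_{0\le i,j<k}=\det[f(J_\alpha)]_k\,\prod_{i<k}i!\,(\alpha+1)_i .
\end{equation}
Indeed, unitriangular row and column operations replace $\pi_i$ and $\rho_i$ by the monic orthogonal polynomials, whose squared norms are $i!\,(\alpha+1)_i$.

\section{Generalized Bessel polynomials and matrices}

Let $a>0$ and let $A(x)$ be the Taylor matrix of $(B_0,\dots,B_N)$. For $a=2$, $A(0)$ is the change of basis matrix of \cite{DOP}. The numbers $\nu_i=i(i+a-1)$ increase strictly, since $\nu_i-\nu_l=(i-l)(i+l+a-1)$, and
\[
A_{ij}(0)=\frac1{2^jj!}\prod_{l<j}(\nu_i-\nu_l).
\]
So $D_{m,k}(A(0))$ is the Vandermonde determinant of $\nu_m,\dots,\nu_{m+k-1}$ divided by $\prod_{j<k}2^jj!$. In particular it is positive, and
\begin{equation}\label{piv0}
\frac{D_{i-j,j+1}(A(0))}{D_{i-j,j}(A(0))}=2^{-j}\prod_{r=1}^j(2i-r-1+a).
\end{equation}
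Define $\Delta_{m,k}(x)=D_{m,k}(A(x))/D_{m,k}(A(0))$, so that $\Delta_{0,k}=\Delta_{m,0}=1$.

The following identity belongs to the family of relations between Wronskians and Hankel determinants studied in \cite{KS,L}. Its right-hand side is a moment of a characteristic polynomial in the Laguerre unitary ensemble (cf.\ \cite{W}). We give a direct proof.

\begin{proposition}\label{key}
For $a>0$ and $m,k\ge1$,
\[
\Delta_{m,k}(x)=\det\Big[\big(I+\tfrac x2J_{a+m-2}\big)^m\Big]_k .
\]
\end{proposition}

\begin{proof}
Put $w=x/2$ and $\alpha=a+m-2>-1$. For $b>0$ let
\[
Y(r,b)=\sum_i\binom ri(b)_iw^i=\int(1+w\lambda)^r\,d\omega_{b-1},
\]
so that $B_r=Y(r,r+a-1)$. Comparing coefficients gives
\[
(r+b)\,Y(r,b)=b\,Y(r,b+1)+r\,Y(r-1,b).
\]
Applying this $j$ times writes $Y(m+j,\alpha+1)$ as a combination of $B_m,\dots,B_{m+j}$ with positive constant coefficients. On the other hand,
\[
Y(m+j,\alpha+1)=\sum_{i\le j}\binom ji\varphi_i,\qquad \varphi_i=\int(1+w\lambda)^m(w\lambda)^i\,d\omega_\alpha .
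\]
Hence $\Delta_{m,k}$ is a constant multiple of the Wronskian $W(\varphi_0,\dots,\varphi_{k-1})$ with respect to $w$.

The operator $w^2\frac{d}{dw}+(\alpha+1)w$ sends $\int(w\lambda)^r d\omega_\alpha=(\alpha+1)_rw^r$ to $(\alpha+1)_{r+1}w^{r+1}$. It therefore sends $\varphi_j$ to $\varphi_{j+1}$. Thus $\varphi_{i+j}$ equals $w^{2i}\varphi_j^{(i)}$ plus a combination of lower derivatives of $\varphi_j$ with coefficients independent of $j$. Row operations give
\[
w^{k(k-1)}W(\varphi_0,\dots,\varphi_{k-1})=\det(\varphi_{i+j})_{i,j<k}
=w^{k(k-1)}\det\Big(\int(1+w\lambda)^m\lambda^{i+j}d\omega_\alpha\Big)_{i,j<k}.
\]
By \eqref{gram}, the two sides of the claimed identity are proportional. Both equal $1$ at $x=0$.
\end{proof}

To apply Lemma \ref{power} we need the polynomials
\[
P_j^\alpha(x)=\det\big[I+\tfrac x2J_\alpha\big]_j=\sum_{i=0}^j\binom ji(j+\alpha-i+1)_i\Big(\frac x2\Big)^i,
\]
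where the expansion comes from \eqref{lag}. A comparison of coefficients shows that $(P_j^\alpha)'=\frac12j(j+\alpha)P^\alpha_{j-1}$ and, with $v=-x/2$,
\begin{equation}\label{ladder}
P_{j-1}^{\alpha+1}=P_j^\alpha+(j+\alpha)\,v\,P_{j-1}^\alpha,\qquad
P_{j-1}^{\alpha+2}=P_j^\alpha+(\alpha+1)\,v\,P_{j-1}^{\alpha+1}.
\end{equation}
We abbreviate $P_j=P_j^{a-1}=\Delta_{1,j}$. Taylor's formula reads
\begin{equation}\label{shift}
P_j(x)=\sum_{i=0}^j\binom ji(j+a-i)_i\,P_{j-i}(c)\Big(\frac{x-c}2\Big)^i .
\end{equation}
By \eqref{lag}, $P_N$ has $N$ simple negative zeros, and the largest is the number $\xi$ in \eqref{xi}. For $j<N$, $P_j$ is a positive multiple of a derivative of $P_N$. Rolle's theorem gives
\begin{equation}\label{signs}
P_0,\dots,P_{N-1}>0\quad\text{and}\quad P_N\ge0\qquad\text{on }[\xi,\infty).
\end{equation}

Let $\xi^+$ be the least floating point number not smaller than $\xi$. By the \emph{stored constants} we mean $\xi^+$ and the rounded values of $\xi^+-\xi,P_1(\xi),\dots,P_{N-1}(\xi)$. These $n$ numbers depend only on $n$, $a$ and the floating point format. They are computed once, in higher precision, and that work is not included in our operation counts.

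\begin{theorem}\label{thmA}
Let $a>0$.
\begin{itemize}
\item[(i)] $A(x)$ is TP if and only if $x\ge\xi$. If $x<\xi$, then $D_{1,k}(A(x))<0$ for some $k\le N$.
\item[(ii)] If $x\ge\xi$, then $\Delta_{m,k}(x)>0$ for $m+k\le n$, $(m,k)\ne(1,N)$, and
\begin{equation}\label{BDA}
\BD(A(x))_{ij}=
\begin{cases}
\displaystyle\frac{\Delta_{i-j,j+1}\,\Delta_{i-j-1,j}}{\Delta_{i-j,j}\,\Delta_{i-j-1,j+1}}\prod_{r=1}^j\frac{2i-r-1+a}{2i-r-3+a}, & i>j,\\[3mm]
2^{-i}(i+a-1)_i, & i=j,\\
0,& i<j.
\end{cases}
\end{equation}
\item[(iii)] Given the stored constants and a floating point number $x\in[\xi,0]$, the entries \eqref{BDA} can be computed in $O(n^3)$ operations with errors $O(n^4u)$, uniformly in $a$ and $x$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $D_{1,k}(A(c))\ge0$, that is, $P_k(c)\ge0$, for all $k\le N$. Then \eqref{shift} shows that $P_N>0$ on $(c,\infty)$, so $c\ge\xi$. This proves the assertion in (i) about $x<\xi$.

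Let $x\ge\xi$. At $x=0$ every $\Delta_{m,k}$ equals $1$, so assume $x\ne0$. The signs of the $\Delta_{1,k}$ are given by \eqref{signs}. For $2\le m\le N$ we claim that
\begin{equation}\label{range}
P_j^{a+m-2}(x)>0\qquad\text{for }0\le j\le N-\lfloor m/2\rfloor .
\end{equation}
For $x>0$ this holds because the coefficients are positive. For $x<0$ we have $v>0$. Starting from \eqref{signs}, apply \eqref{ladder} successively with $\alpha=a-1,a+1,a+3,\dots$. Each application gives positivity for the next two values of the parameter and lowers the largest available degree by one. This is \eqref{range}.

Now take $S=I+\frac x2J_{a+m-2}$ and $k=n-m$. Since
\[
k+\lfloor (m-1)/2\rfloor=N-\lfloor m/2\rfloor,
\]
\eqref{range} is exactly the hypothesis of Lemma \ref{power}. By Proposition \ref{key}, $\Delta_{m,l}(x)>0$ for all $l\le n-m$. Lemma \ref{NE} shows that $A(x)$ is TP, and \eqref{mult} and \eqref{piv0} give \eqref{BDA}. This completes (i) and (ii).

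For (iii), the case $x=0$ is immediate. Let $x<0$. In
\begin{equation}\label{split}
x-\xi=(x-\xi^+)+(\xi^+-\xi)
\end{equation}
both terms are nonnegative and the first is a difference of floating point numbers. So $x-\xi$ has error $O(u)$. Formula \eqref{shift} with $c=\xi$ has nonnegative terms and gives $P_0(x),\dots,P_N(x)$ with errors $O(nu)$. The recurrences \eqref{ladder} also have nonnegative terms, and give the numbers \eqref{range} with errors larger by $O(nu)$. For each $m$, Lemma \ref{power} with $\sigma_j^2=v^2j(j+m-2+a)$ yields all $\Delta_{m,l}$ in $O(n^2)$ operations with errors $O(n^4u)$. Evaluating \eqref{BDA} preserves this bound.
\end{proof}

\begin{definition}
For nodes $t_0<\dots<t_N$, the \emph{generalized Bessel matrix} is $M=(B_j(t_i))_{0\le i,j\le N}$.
\end{definition}

We can now prove the main result. The case $a=2$, $t_0>0$ of parts (i) and (ii) is the theorem of \cite{DOP}.

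\begin{theorem}\label{main}
Let $n\ge3$ and $a>0$, and let $\xi$ be given by \eqref{xi}.
\begin{itemize}
\item[(i)] If $\xi\le t_0<\dots<t_N$, then $M$ is STP.
\item[(ii)] For such nodes, and given the stored constants if $t_0<0$, $\BD(M)$ can be computed to HRA in $O(n^3)$ operations. Consequently the eigenvalues, singular values and inverse of $M$, and the solution of $My=b$ for $b$ with alternating signs, can be computed to HRA.
\item[(iii)] If an interval contains a point smaller than $\xi$, then it contains nodes for which $M$ has a negative minor.
\end{itemize}
\end{theorem}

\begin{proof}
Let $c=\min(t_0,0)\in[\xi,0]$. By Theorem \ref{thmA}, $A(c)$ is TP, $B_i(c)=\Delta_{i,1}(c)>0$ for all $i$ (here we use $N\ge2$), and $\BD(A(c))$ is available to HRA. Parts (ii) and (iii) of Lemma \ref{taylor}, together with Koev's algorithms, give (i) and (ii). Part (iii) follows from Theorem \ref{thmA}(i) and Lemma \ref{taylor}(i).
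\end{proof}

If $a\le0$, the minor $B_1(t_1)-B_1(t_0)=a(t_1-t_0)/2$ of $M$ is not positive. We thus have a complete classification.

\begin{corollary}
For $n\ge3$ and real $a$, the system $(B_0,\dots,B_{n-1})$ is STP on an interval if and only if $a>0$ and the interval is contained in $[\xi,\infty)$.
\end{corollary}

Since the Wronskian matrix $(B_j^{(i)}(x))$ equals $\diag(0!,\dots,N!)A(x)^T$, for $a>0$ it is likewise TP exactly when $x\ge\xi$.

\begin{remark}\label{noconst}
For $a=2$ and $t_0\ge-1/(2n)$ the stored constants are not needed, assuming $nu\le1/4$. Let $-1/(2n)\le x<0$ and $z=-2/x\ge4n$. The Laguerre recurrence for $r_j=zP_j/P_{j-1}$ is $r_1=z-2$, $r_{j+1}=z-2j-2-j(j+1)/r_j$. With $r_j=j+\delta_j$ it becomes
\[
\delta_1=z-3,\qquad \delta_{j+1}=(z-4j-4)+\frac{(j+1)\delta_j}{j+\delta_j}\quad(1\le j\le N-1).
\]
The differences $z-3$ and $z-4j-4$ are at least $z/n$, so they are positive and have errors $O(nu)$. As in Lemma \ref{power}, the error of the last fraction exceeds that of $\delta_j$ by at most $O(u)$. Hence all $\delta_j$ are positive with errors $O(nu)$, and all $P_j(x)$ are positive with errors $O(n^2u)$. This suffices for the proof of Theorem \ref{thmA}(iii), and it shows that $\xi<-1/(2n)$. Since $\ell\sim4n$ \cite[Sections 6.31--6.32]{Sz}, we have $\xi\sim-1/(2n)$ as $n\to\infty$.
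\end{remark}

\section{Generalized reverse Bessel polynomials and matrices}

Now let $a$ be any real number, and let $C(x)$ be the Taylor matrix of the monic polynomials $B_0^r,\dots,B_N^r$. Put $\beta=a-2$ and $z=2x$. From \eqref{pol},
\[
B_i^r(x)=\frac{i!}{2^i}\,[s^i]\,(1-s)^{-i-1}(1-s)^{-\beta}e^{zs}.
\]
Differentiating, we find
\begin{equation}\label{QE}
C(x)=\Lambda\,Q\,E(z)\,\Lambda^{-1},\qquad \Lambda=\diag(i!/2^i),
\end{equation}
where $Q$ and $E(z)$ are unit lower triangular with entries
\[
Q_{ij}=\binom{2i-j}{i-j},\qquad E_{ij}(z)=[s^{i-j}]\,(1-s)^{-\beta}e^{zs}\qquad(i\ge j).
\]
Conjugation by $\Lambda$ preserves the signs of minors and multiplies $\mu_{ij}$ by $i/2$, so we may work with $QE(z)$. For $a=2$ we have $E(0)=I$, and $C(0)$ is the matrix factored in \cite[Section 4]{DOP}. In our notation, that result says that $Q$ is TP, with multipliers $2(2i-2j-1)/i$ for even $j$ and $0$ for odd $j$.

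Define
\[
h_j^\gamma(z)=[s^j]\,(1+s)^\gamma e^{zs}=L_j^{(\gamma-j)}(-z),\qquad h_j=h_j^\beta,\qquad g_j=h_j+2h_{j-1},
\]
with $h^\gamma_{-1}=0$. Since $h_j'=h_{j-1}$,
\begin{equation}\label{appell}
h_j(z)=\sum_{i=0}^jh_{j-i}(z_0)\frac{(z-z_0)^i}{i!},\qquad g_j(z)=\sum_{i=0}^jg_{j-i}(z_0)\frac{(z-z_0)^i}{i!}.
\end{equation}
As $\binom{2i}i=2\binom{2i-1}{i-1}$ for $i\ge1$, column $0$ of $Q^{-1}$ is $(1,-2,0,\dots,0)^T$. Hence the $(k,0)$ entry of $(QE(z))^{-1}$ is $[s^k](1-2s)(1-s)^\beta e^{-zs}=(-1)^kg_k(z)$. By Cramer's rule,
\begin{equation}\label{D1}
D_{1,k}(QE(z))=g_k(z),\qquad g_k(0)=\binom\beta k+2\binom\beta{k-1}=\frac{a+k-1}{k!}\prod_{i=2}^k(a-i)
\end{equation}
for $1\le k\le N$. Let $\Omega_n=\{2,3,\dots,N\}\cup(N,\infty)$.

\begin{theorem}\label{thmC}
\begin{itemize}
\item[(i)] If $a\notin\Omega_n$, then $D_{1,k}(C(0))<0$ for some $k\le N$.
\item[(ii)] If $a\in\Omega_n$, then $g_N(2x)$ has a largest real zero $\zeta$, with $\zeta=0$ for $a\le N$ and $\zeta<0$ for $a>N$. For $x\ge\zeta$, the matrix $C(x)$ is TP and all $B_i^r(x)$ are positive. For $x<\zeta$, $D_{1,k}(C(x))<0$ for some $k\le N$.
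\item[(iii)] If $a\in\Omega_n$ and $x\in[\zeta,0]$ is a floating point number, then $\BD(C(x))$ can be computed to HRA. For $a>N$ this uses $n$ stored constants: the least floating point number $\zeta^+\ge\zeta$ and the rounded values of $\zeta^+-\zeta,h_1(2\zeta),\dots,h_{N-1}(2\zeta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $a<0$, then $g_1(0)=a<0$. Otherwise take $k=\max(2,\lfloor a\rfloor+1)\le N$. In \eqref{D1} the factor $a-k$ is negative and all the others are positive.

We prove (ii) and (iii) together. Let $a\in\Omega_n$. If $g_k(z_0)\ge0$ for all $k\le N$, then $g_N>0$ on $(z_0,\infty)$ by \eqref{appell}. This gives the assertion about $x<\zeta$, once $\zeta$ is known to exist. With $z_0=0$, it also shows that $g_N$ has no positive zero. For $x>0$, $C(x)$ is the product of $C(0)$ and the TP Pascal matrix $\big(\binom ijx^{i-j}\big)$, and $B_i^r(x)>0$ by \eqref{pol}. It remains to locate $\zeta$ and to treat $x\in[\zeta,0]$.

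\emph{Case $a\in\{2,\dots,N\}$.} Here $g_N(0)=0$, so $\zeta=0$, and $B_i^r(0)=2^{-i}(i+a-1)_i>0$. We have $E(0)=Z^\beta$, where $Z$ is the lower triangular matrix of ones. The matrix $Z$ is TP, with multipliers $1$ in column $0$ and $0$ elsewhere. Thus $QZ^\beta$ is TP, and Koev's product algorithm gives its decomposition to HRA.

\emph{Case $a>N$.} Since $\beta-N+1>-1$, the polynomial $h_{N-1}$ has $N-1$ simple negative zeros. Let $z_1$ be the largest. By Rolle's theorem, $h_0,\dots,h_{N-1}$ are positive on $(z_1,\infty)$, and $h_{N-2}(z_1)>0$. The generating function gives
\[
Nh_N=(\beta+z-N+1)h_{N-1}+zh_{N-2},
\]
so $g_N(z_1)=z_1h_{N-2}(z_1)/N<0$. As $g_N(0)>0$, the zero $\zeta$ exists and $z_1<2\zeta<0$.

Fix $z\in[2\zeta,0]$. Then $h_j(z)$ and $g_j(z)$ are positive for $j\le N-1$, and $g_N(z)\ge0$. All of them are obtained to HRA from \eqref{appell} with $z_0=2\zeta$, splitting $x-\zeta$ as in \eqref{split}. The generating function also gives
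\[
h_j^{\gamma+1}=h_j^\gamma+h_{j-1}^\gamma,\qquad \gamma\,h_{j-1}^{\gamma-1}=j\,h_j^\gamma+(-z)\,h_{j-1}^\gamma .
\]
The first relation yields $h_j^{\beta+r}$ for $r\ge0$ and $j\le N-1$. The second yields $h_j^{\beta-r}$ for $r\ge0$ and $j+r\le N-1$, using only $\gamma\ge\beta-N+2>0$. All these numbers are positive, and no cancellation occurs. By \eqref{lag}, we therefore know to HRA the positive numbers
\begin{equation}\label{minorsJ}
\det[zI+J_{\beta-k}]_j=j!\,h_j^{\beta-k+j}(z),\qquad 1\le j,k\le N-1 .
\end{equation}

Let $1\le k\le N-1$ and $\alpha=\beta-k>-1$. The $(i,j)$ entry in the determinant $D_{m,k}(E(z))$ is $[s^{m+i}]\,s^j(1-s)^{-\beta}e^{zs}$. Replace the polynomials $s^j$ by $(1-s)^{k-1-j}$, $0\le j<k$. This change of basis has determinant $1$, and it turns the entry into
\[
[s^{m+i}]\,(1-s)^{-\alpha-1-j}e^{zs}=\frac1{(m+i)!\,(\alpha+1)_j}\int(z+\lambda)^{m+i}\lambda^j\,d\omega_\alpha .
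\]
By \eqref{gram},
\[
D_{m,k}(E(z))=\det\big[(zI+J_{\beta-k})^m\big]_k\,\prod_{i<k}\frac{i!}{(m+i)!}.
\]
For $m=n-k$ we have $k+\lfloor(m-1)/2\rfloor\le N-1$. So \eqref{minorsJ} and Lemma \ref{power} show that all $D_{m,k}(E(z))$ with $k\le N-1$ are positive and computable to HRA.

By Lemma \ref{NE}, $E(z)=F_N\cdots F_1$, and only $\mu_{N,N-1}$, the $(N,N-1)$ entry of $F_1$, can be negative. Replace it by $0$. The result is a TP matrix $E'$ with the same columns $0,\dots,N-2$ as $E(z)$, and \eqref{mult} gives $\BD(E')$ to HRA. For $k\le N-1$, the Cauchy--Binet formula yields
\[
D_{m,k}(QE(z))=D_{m,k}(QE')\ge D_{m,k}(E')=D_{m,k}(E(z))>0 .
\]
The case $k=1$ shows that all $B_i^r(x)$ are positive. Since $D_{1,N}(QE(z))=g_N(z)\ge0$, Lemma \ref{NE} shows that $QE(z)$ is TP. By \eqref{mult}, its multipliers in columns $0,\dots,N-2$ are those of $QE'$, which the product algorithm provides to HRA. The remaining one is $g_N(z)/g_{N-1}(z)$.
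\end{proof}

\begin{definition}
For nodes $t_0<\dots<t_N$, the \emph{generalized reverse Bessel matrix} is $M_r=(B^r_j(t_i))_{0\le i,j\le N}$.
\end{definition}

\begin{theorem}\label{mainr}
Let $n\ge3$, $a\in\Omega_n$ and $\zeta\le t_0<\dots<t_N$. Then $M_r$ is STP. Given the constants of Theorem \ref{thmC}(iii) when $a>N$, the eigenvalues, singular values and inverse of $M_r$, and the solution of $M_ry=b$ for $b$ with alternating signs, can be computed to HRA.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thmC} and Lemma \ref{taylor} at $c=\min(t_0,0)$, followed by Koev's algorithms.
\end{proof}

The negative minors found in Theorem \ref{thmC}, together with Lemma \ref{taylor}(i), give the converse statements.

\begin{corollary}
For $n\ge3$, the system $(B^r_0,\dots,B^r_{n-1})$ is STP on $(0,\infty)$ if and only if $a\in\Omega_n$. For such $a$, it is STP on an interval if and only if the interval is contained in $[\zeta,\infty)$. In particular, the maximal interval of the ordinary reverse Bessel polynomials is $[0,\infty)$.
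\end{corollary}

For $a\notin\Omega_n$ we have not determined on which smaller intervals the reverse system is STP.

\section{Algorithm and examples}

Algorithm \ref{alg} collects the steps behind Theorem \ref{main}. Here \texttt{TNProduct} is the product algorithm of \cite{K2}. The examples that follow are exact calculations; we report no floating point experiments.

\begin{algorithm}[ht]
\caption{$\BD(M)$ to HRA on the maximal interval}\label{alg}
\begin{algorithmic}
\Require $a>0$, nodes $\xi\le t_0<\dots<t_N$, and the stored constants if $t_0<0$
\State $c=\min(t_0,0)$; set $\Delta_{m,k}=1$ for all $m+k\le n$
\If{$c<0$}
 \State compute $\Delta_{1,j}=P_j(c)$, $j\le N$, from the expansion \eqref{shift} about $\xi$, using \eqref{split}
 \State compute the values \eqref{range} at $c$ by \eqref{ladder}
 \For{$m=2:N$}
  \State form $(q,e)$ by \eqref{qe} for $S=I+\frac c2J_{a+m-2}$ and $k=n-m$
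  \For{$p=1:m$}
   \State multiply $\Delta_{m,l}$ by the partial product $q_1\cdots q_l$, for $l=1,\dots,k$
   \State replace $(q,e)$ by $(\hat q,\hat e)$ from \eqref{dqd}
  \EndFor
 \EndFor
\EndIf
\State $X_1=\BD\big(((t_i-c)^j)\big)$, formed from the differences $t_i-c$ and $t_i-t_j$
\State $X_2=\BD(A(c))$, formed by \eqref{BDA}
\State \Return \texttt{TNProduct}$(X_1,X_2^T)$
\end{algorithmic}
\end{algorithm}

For the ordinary Bessel polynomials, $\xi=-1+1/\sqrt3\approx-0.4226$ when $n=3$, $\xi\approx-0.2578$ when $n=4$, and $\xi\approx-0.1826$ when $n=5$.

Take $a=2$, $n=4$ and $t_0=-1/4$, which is close to the endpoint. Then $(P_1,P_2,P_3)=(\frac34,\frac{11}{32},\frac1{64})$. For $m=2$ the algorithm starts from $q=(\frac58,\frac3{10},1)$ and $e=(\frac3{40},\frac5{12})$. One sweep gives $\hat q_1=\frac7{10}$ and $\hat q_2=\frac{115}{168}$, so $\Delta_{2,1}=\frac7{16}$ and $\Delta_{2,2}=\frac{23}{256}$. Together with $\Delta_{3,1}=\frac{13}{64}$, formula \eqref{BDA} gives the second of the matrices
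\[
A(-\tfrac14)=\begin{pmatrix}1&0&0&0\\[1mm] \frac34&1&0&0\\[1mm] \frac7{16}&\frac32&3&0\\[1mm] \frac{13}{64}&\frac{21}{16}&\frac{15}4&15\end{pmatrix},\qquad
\BD(A(-\tfrac14))=\begin{pmatrix}1&0&0&0\\[1mm] \frac34&1&0&0\\[1mm] \frac7{12}&\frac{11}{12}&3&0\\[1mm] \frac{13}{28}&\frac{207}{308}&\frac5{44}&15\end{pmatrix}.
\]
Direct Neville elimination of the first matrix produces the same multipliers.

For the reverse polynomials with $n=3$, we have $\Omega_3=[2,\infty)$ and $2g_2(z)=z^2+2az+(a+1)(a-2)$. Hence $\zeta=(\sqrt{a+2}-a)/2$. For $n=4$, the system is STP on $(0,\infty)$ when $a=2$ and when $a\ge3$, but for no $a$ in between.

\end{document}
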